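# Local Optima in Active Identification of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when local search can be trusted to design periodic inputs for identifying a linear dynamical system. The design problem maximizes the smallest eigenvalue of the state covariance over inputs of period $k$, and is nonconvex. Its behavior is governed by the state dimension $d$ and a quantity $K\le 2d/(1-\rho)$ that depends only on the eigenvalues of the system, $\rho$ being the spectral radius. If the dynamics matrix is invertible and there are at most $d$ inputs, every local maximum is within a factor $1-O((dK/k)^2)$ of the best input of any period. We prove a matching lower bound on an open set of two-input systems, where at shorter periods a local maximum can be exponentially worse than the global one. Pure delays can multiply the required period by the number of inputs, and this too is sharp. Finally, at $k=K/4$ the problem is NP-hard to approximate within any factor $2^{\mathrm{poly}(d)}$.

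## 1 Introduction

The speed at which a dynamical system can be learned depends on how it is excited. Consider

$$x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad A\in\mathbb R^{d\times d},\quad B\in\mathbb R^{d\times p},\quad \rho(A)<1,$$

with a budget on the average input power. Wagenmaker and Jamieson (2020) showed that periodic inputs attain the optimal asymptotic rate for estimating $A$, up to constants. At each epoch their algorithm solves a problem called `OptInput`: among inputs of period $k$, maximize the smallest eigenvalue of the state covariance.

Their guarantees assume that this nonconvex problem is solved globally. Their experiments use a local method from one random starting point, and it works well. Chatzikiriakos et al. (2025), on the other hand, found numerical solutions very sensitive to the starting point. This raises a question:

> *How bad can a local maximum of* `OptInput` *be, and does lengthening the period help?*

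Our main contribution is a sharp answer. A longer period does remove the bad local maxima, but it may have to be $d$ times longer than the period at which good inputs first exist. The threshold depends on $A$ only through its eigenvalues. It does not involve the conditioning of the system, its controllability, or the signal-to-noise ratio. We also prove that `OptInput` is intractable in general, which settles in the negative, unless P = NP, the question of efficient solution left open by Wagenmaker and Jamieson.

### 1.1 Related Works

Input design is classically posed over spectra, where it is convex (Mehra, 1974; Goodwin and Payne, 1977). With several inputs, the spectrum of a single periodic signal has rank one at each frequency. This is the source of nonconvexity here. Amplitude constraints are a different source, studied by Manchester (2010).

Later work has mostly avoided `OptInput`. Wagenmaker et al. (2021) drop the rank constraint and play the eigenvectors of the relaxed solution one after another. Ito and Proutiere (2026) restrict to centered noise, which gives a semidefinite program. To our knowledge, there is no earlier bound on the local maxima of `OptInput` and no proof of its hardness.

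The closest work is Chatzikiriakos et al. (2025). Their Theorem 2 asserts that keeping a leading eigenvector of the relaxed solution at each frequency solves the nonconvex problem, including for fully observed systems. This cannot hold as stated. For $A=I_2/2$, $B=I_2$ and no past data, their relaxation puts all its power at frequency zero. The rounded input is then constant and has value zero, while a rotating sinusoid has positive value. Theorem 2.4 rules out any polynomial-time repair unless P = NP.

Our results parallel those on low-rank factorizations of semidefinite programs. There, an unused column provides an escape from suboptimal points (Burer and Monteiro, 2005; Boumal et al., 2016), and the rank threshold is essentially tight (Waldspurger and Waters, 2020). We borrow the escape idea, but our rank is fixed at one and the room must come from neighboring frequencies. We also use a rational Bernstein inequality (Borwein and Erdélyi, 1996), the level-crossing count behind $H_\infty$-norm algorithms (Boyd et al., 1989), the excess-demand argument of equilibrium theory (Debreu, 1956), and Chebyshev bounds for extrapolation designs (Hoel and Levine, 1964).

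### 1.2 Notation

By rescaling $B$, we take the power budget to be one. Let $\theta_\ell=2\pi\ell/k$ for $1\le\ell\le k/2$. A mean-zero input of period $k$ is

$$u_t=\sqrt2\sum_{\ell<k/2}\operatorname{Re}\big(U_\ell e^{j\theta_\ell t}\big)+(-1)^tU_{k/2},\qquad U_\ell\in\mathbb C^p,$$

where $U_{k/2}$ is real and is present only for even $k$. Its power is $\|U\|^2=\sum_\ell\|U_\ell\|^2$. With $R(\theta)=(e^{j\theta}I-A)^{-1}B$, its steady-state covariance is

$$\Gamma(U)=\operatorname{Re}\sum_\ell R(\theta_\ell)U_\ell U_\ell^*R(\theta_\ell)^*.$$

Let $M\succeq0$ represent past data or the contribution of the noise. With all frequencies available, `OptInput` on the instance $(A,B,M)$ is

$$\mathrm{OPT}_k=\max_{\|U\|\le1}\lambda_{\min}\big(M+\Gamma(U)\big).$$

A *spectrum* $\mu$ is a measure on $[0,\pi]$ with positive semidefinite $p\times p$ values and total trace at most one. Put $\Gamma(\mu)=\operatorname{Re}\int R\,d\mu\,R^*$ and $\mathrm{OPT}_\infty=\sup_\mu\lambda_{\min}(M+\Gamma(\mu))$. Then $\mathrm{OPT}_k\le \mathrm{OPT}_\infty$ for every $k$. When $M$ is the stationary covariance due to noise, $\mathrm{OPT}_\infty$ is the quantity that sets the optimal rate in Wagenmaker and Jamieson (2020).

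Finally, if $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$, define

$$K=\max_\theta\sum_{i=1}^d\frac{1-|\lambda_i|^2}{|e^{j\theta}-\lambda_i|^2},\qquad\text{so that}\qquad d\le K\le d\,\frac{1+\rho(A)}{1-\rho(A)}.$$

## 2 Main Results

With one input, $\Gamma(U)$ is linear in the powers $|U_\ell|^2$. The problem is then a semidefinite program and all local maxima are global. The case of interest is $p\ge2$.

### 2.1 Near-Optimality of Local Maxima

**Theorem 2.1.** *Let $b=d+p$ if $A$ is invertible, and $b=2p(d+1)$ otherwise. Suppose that*

$$\varepsilon:=\left(\frac{8\pi bK}{k}\right)^2<1.$$

*Then every local maximum $U$ of* `OptInput` *satisfies $\lambda_{\min}(M+\Gamma(U))\ge(1-\varepsilon)\,\mathrm{OPT}_\infty$.*

*More generally, let $\Phi$ be a concave function from symmetric matrices to $[-\infty,\infty)$ that is nondecreasing in the semidefinite order. If $U$ is a local maximum of $\Phi\circ\Gamma$ on the unit ball and $\Phi$ is finite near $\Gamma(U)$, then $\Phi(\Gamma(U))\ge\Phi((1-\varepsilon)\Gamma(\mu))$ for every spectrum $\mu$.*

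The general statement covers A-optimal and D-optimal design as well.

### 2.2 Suboptimality at Shorter Periods

**Theorem 2.2.** *Let $d=7n$ with $n\ge2$, and let $p\ge2$, $\rho\in(0,1)$ and $k\ge2d$. There is a system $(A,B)$ with spectral radius $\rho$ and $K\ge d/(7(1-\rho))$ such that, on every instance sufficiently close to $(A,B,0)$,* `OptInput` *has a local maximum of value at most*

$$\frac{\mathrm{OPT}_k}{\cosh^2\!\big(\frac d{32}\min\{1,K/k\}\big)}.$$

The nearby instances include ones with invertible $A$, and ones in which $M$ is the covariance due to weak process noise. For $k\ge dK$ the relative loss is $\Omega((dK/k)^2)$, which matches Theorem 2.1 when $p\le d$.

The extra factor of $p$ for singular $A$ is also necessary.

**Proposition 2.3.** *Let $n\ge p\ge2$, $d=5n+p$, $\rho\in(0,1)$ and $k\ge4(p-1)n$. There is an instance with singular $A$ of spectral radius $\rho$ that has a local maximum of value at most $\mathrm{OPT}_\infty/\cosh^2(c_0\,d\min\{1,pK/k\})$. Here $c_0>0$ is universal.*

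### 2.3 Hardness of Global Optimization

**Theorem 2.4.** *For every fixed $q\ge1$, it is NP-hard to approximate $\mathrm{OPT}_k$ within a factor $2^{d^q}$, even when $p=2$, $A$ is nilpotent, $M$ is diagonal and $k=K/4$. Approximation within $d^q$ remains NP-hard when all entries are polynomially bounded.*

Theorem 2.1 is proved in Appendix A, Theorem 2.2 and Proposition 2.3 in Appendix B, and Theorem 2.4 in Appendix C.

## 3 Interpreting the Results

Consider invertible systems with $2\le p\le d$ and spectral radius at most $\rho$. By Theorems 2.1 and 2.2, for small $\varepsilon$ the worst-case period beyond which all local maxima are $(1-\varepsilon)$-optimal is

$$\Theta\!\left(\frac{d^2}{(1-\rho)\sqrt\varepsilon}\right).$$

The algorithm of Wagenmaker and Jamieson doubles $k$ at every epoch. For a given stable model, it therefore passes this threshold after logarithmically many epochs.

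Good inputs exist well before the threshold. Lemma A.4, applied with $U=0$ and $b=p$, gives $\mathrm{OPT}_k\ge(1-(8\pi pK/k)^2)\,\mathrm{OPT}_\infty$. The value of the semidefinite relaxation lies between $\mathrm{OPT}_k$ and $\mathrm{OPT}_\infty$. For two inputs we thus have three regimes.

| Period | Behavior of `OptInput` |
|---|---|
| $k=K/4$ | The value is NP-hard to approximate. |
| $72K\le k\ll dK$ | The relaxation gives the value within a factor $2$, but a local maximum can lose a factor $e^{\Omega(dK/k)}$. |
| $k\gg dK$ | Every local maximum is nearly optimal among all spectra. |

## 4 Proof Sketch of Theorem 2.1

**Finding a path.** Suppose the trajectories produced by $U$ and $V$ are uncorrelated over a period. Along $\sqrt{1-t}\,U+\sqrt t\,V$, the covariance is linear in $t$, so the objective is concave. A local maximum is therefore at least as good as every such $V$.

**Finding room.** At a local maximum that is not already optimal, every frequency in use solves one polynomial equation in $\cos\theta$. If $A$ is invertible, the equation has degree exactly $d$. So among any $d+p$ consecutive frequencies, at least $p$ are unused.

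**Using the room.** Near its highest peak, a frequency response of the system cannot fall off on a scale shorter than $1/K$. Moving to the nearest unused frequencies thus loses a fraction $O((bK/k)^2)$ for any linear criterion. A fixed-point argument turns this into a matrix inequality.

Theorem 2.2 shows that this picture is accurate. A subsystem that consumes almost no power can occupy $\Omega(d)$ consecutive frequencies and keep a second subsystem out of them.

## 5 Discussion

We have found, up to constants, the period at which local optimality in `OptInput` implies near-optimality. Several questions remain.

- The local maxima of Theorem 2.2 survive perturbation, but we do not bound the size of their basins. Random initialization may succeed at shorter periods.
- Theorem 2.1 concerns the quality of local maxima. It does not bound the time needed to reach one.
- Our lower bounds are for the smallest eigenvalue. The threshold for the log-determinant may be smaller.
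- The hardness reduction uses $M\ne0$. We do not know the complexity when $M=0$.

## Appendix A. Near-Optimality of Local Maxima

Let $\chi(z)=\det(zI-A)$ and $\mathcal S=\{\ell:1\le\ell<k/2\}$. Each entry of $R$ is a polynomial of degree less than $d$ in $z=e^{j\theta}$, divided by $\chi(z)$.

For real $W\succeq0$, put $\Pi_W=R^*WR$ and $\|\Pi_W\|_\infty=\max_\theta\|\Pi_W(\theta)\|$. By conjugate symmetry the maximum is attained in $[0,\pi]$. We have

$$\operatorname{tr}(W\Gamma(U))=\sum_\ell U_\ell^*\Pi_W(\theta_\ell)U_\ell,\qquad \operatorname{tr}(W\Gamma(\mu))\le\|\Pi_W\|_\infty. \tag{1}$$

### A.1 Frequency Response Lemmas

**Lemma A.1.** *If $\|\Pi_W\|_\infty\le1$ and $v$ is a unit vector, then $\theta\mapsto\sqrt{1-v^*\Pi_W(\theta)v}$ is $K$-Lipschitz.*

*Proof.* The function $|\chi|^2(1-v^*\Pi_Wv)$ is a nonnegative trigonometric polynomial of degree at most $d$. By the Fejér–Riesz theorem it equals $|Q(e^{j\theta})|^2$ with $\deg Q\le d$. Hence the function in the lemma is $|f|$, where $f=Q/\chi$, and $|f|\le1$ on the unit circle.

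Borwein and Erdélyi (1996) prove that if $f=Q/\prod_{i=1}^d(z-\lambda_i)$ with $\deg Q\le d$ and all $|\lambda_i|<1$, then

$$|f'(z)|\le\sum_i\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\,\max_{|\zeta|=1}|f(\zeta)|\qquad\text{for }|z|=1.$$

So $|f'|\le K$ on the circle. ∎

**Lemma A.2.** *If $A$ is invertible and $\nu>0$, then $\nu$ is an eigenvalue of $\Pi_W(\theta)$ for at most $d$ values of $\theta\in[0,\pi]$.*

*Proof.* For $z=e^{j\theta}$, a Schur complement gives

$$\det\begin{pmatrix}zI-A&BB^\top/\nu\\ W&z^{-1}I-A^\top\end{pmatrix}=|\chi(z)|^2\det\big(I-\Pi_W(\theta)/\nu\big).$$

The left side is a Laurent polynomial with real coefficients and exponents in $[-d,d]$. The right side is real. Both are therefore a polynomial of degree at most $d$ in $\cos\theta$. This polynomial is nonzero, since the coefficient of $z^d$ on the left is $\det(-A)$. ∎

### A.2 Orthogonal Inputs

Call $V$ *orthogonal* to $U$ if, for all real $\alpha,\beta$,

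$$\|\alpha U+\beta V\|^2=\alpha^2\|U\|^2+\beta^2\|V\|^2,\qquad\Gamma(\alpha U+\beta V)=\alpha^2\Gamma(U)+\beta^2\Gamma(V).$$

Call a scalar sequence $c\in\mathbb C^{\mathcal S}$ *admissible* for $U$ if

$$\sum_{\ell\in\mathcal S}\frac{e^{js\theta_\ell}}{|\chi(e^{j\theta_\ell})|^2}\,c_\ell\,\overline{U_\ell}=0\qquad\text{for all integers }|s|\le d.$$

These are $p(2d+1)$ complex linear conditions. They hold automatically if $c$ vanishes on the support of $U$.

**Lemma A.3.** *If $V$ is supported on $\mathcal S$ and its $p$ coordinate sequences are admissible for $U$, then $V$ is orthogonal to $U$.*

*Proof.* The cross terms are combinations of sums $\sum_\ell f(\theta_\ell)V_{\ell,i}\overline{U_{\ell,i'}}$ and their conjugates. Here $f$ is either $1$ or an entry of $R$ times the conjugate of another entry. In both cases $|\chi|^2f$ is a trigonometric polynomial of degree at most $d$, so the sum vanishes. ∎

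**Lemma A.4.** *Let $b$ be a positive integer with $\varepsilon=(8\pi bK/k)^2<1$. Suppose every run of $b$ consecutive indices in $\mathcal S$ supports a $p$-dimensional space of sequences admissible for $U$. Then for every spectrum $\mu$ there is $V$ orthogonal to $U$ with $\|V\|\le1$ and $\Gamma(V)\succeq(1-\varepsilon)\Gamma(\mu)$.*

*Proof.* We may assume $B\ne0$. All covariances have range in the controllable subspace. Let $\mathcal W$ be the compact convex set of real $W\succeq0$ with trace one and range in that subspace. For $W\in\mathcal W$ we have $\|\Pi_W\|_\infty>0$, and we set $P_W=\Pi_W/\|\Pi_W\|_\infty$.

Split $\mathcal S$ into runs $J$ of length $b$, discarding fewer than $b$ indices at the top. Let $\theta_J$ be the first frequency of $J$, and let $h=2\pi b/k$. Every point of $[0,\pi]$ is within $2h$ of some $\theta_J$. For each run, fix a $p\times b$ matrix $C_J$ whose rows are orthonormal admissible sequences supported on $J$. Define

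$$N_J(W)=\big(P_W(\theta_J)-(1-9K^2h^2)I\big)_+,$$

where $(\cdot)_+$ is the positive part of a Hermitian matrix. Lemma A.1, applied to a top eigenvector at the peak of $P_W$, shows that some $P_W(\theta_J)$ has an eigenvalue at least $1-4K^2h^2$. So some $N_J(W)$ is nonzero.

Let $V(W)$ be the input whose coefficients on each run $J$ are the columns of $N_J(W)C_J$, scaled to have total power one. It is continuous in $W$, and it is orthogonal to $U$ by Lemma A.3.

A unit vector $v$ in the range of $N_J(W)$ satisfies $\sqrt{1-v^*P_W(\theta_J)v}\le3Kh$. By Lemma A.1, it satisfies $v^*P_W(\theta_\ell)v\ge1-16K^2h^2=1-\varepsilon$ for all $\ell\in J$. By (1), the matrix $E(W)=\Gamma(V(W))-(1-\varepsilon)\Gamma(\mu)$ therefore has $\operatorname{tr}(WE(W))\ge0$.

By Brouwer's theorem, the map sending $W$ to the Euclidean projection of $W-E(W)$ onto $\mathcal W$ has a fixed point $W_0$. The projection inequality gives

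$$\operatorname{tr}(WE(W_0))\ge\operatorname{tr}(W_0E(W_0))\ge0\qquad\text{for all }W\in\mathcal W.$$

Hence $E(W_0)\succeq0$, and we take $V=V(W_0)$. ∎

### A.3 Proof of Theorem 2.1

The first statement follows from the second with $\Phi=\lambda_{\min}(M+\cdot)$, because $M\succeq(1-\varepsilon)M$.

Let $V$ be feasible and orthogonal to $U$. The input $\sqrt{1-t}\,U+\sqrt t\,V$ is feasible and has covariance $(1-t)\Gamma(U)+t\Gamma(V)$. Concavity and local maximality give $\Phi(\Gamma(V))\le\Phi(\Gamma(U))$. It therefore suffices to verify the hypothesis of Lemma A.4. For $b=2p(d+1)=p(2d+1)+p$, it holds by counting dimensions.

Now let $A$ be invertible and $b=d+p$. We show that either $U$ is optimal among all spectra, or at most $d$ of the $U_\ell$ are nonzero. In the second case every run has $p$ unused indices, which verifies the hypothesis. We may assume $U\ne0$.

*An orthogonal input that excites every controllable direction.* Since $\varepsilon<1$ and $K\ge d$, we have $|\mathcal S|\ge6pd\ge(2p-1)(2d+1)+d$. Choose sequences $c^1,\dots,c^p$ in turn, each admissible for $U$ and for the earlier sequences, regarded as scalar inputs. Each choice is made from a space of dimension at least $d$, so we can take $c^i$ with at least $d$ nonzero entries.

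Let $V$ have these coordinate sequences. By Lemma A.3, $V$ is orthogonal to $U$ and $\Gamma(V)=\sum_i\Gamma(c^ie_i)$. If $\operatorname{tr}(W\Gamma(V))=0$, then each $W^{1/2}R(\theta)e_i$ vanishes at $d$ frequencies, and hence identically. Thus

$$W\succeq0,\quad \operatorname{tr}(W\Gamma(V))=0\quad\Longrightarrow\quad\Pi_W\equiv0. \tag{2}$$

*The multiplier.* For $\|D\|\le1$ and $s\in[0,1]$, rescale $U+tD+\sqrt{ts}\,V$ to have norm $\|U\|$. By orthogonality, its covariance is $\Gamma(U)+tE(D,s)+O(t^{3/2})$ as $t\downarrow0$, where

$$E(D,s)=\dot\Gamma[D]+s\Gamma(V)-\frac{2\operatorname{Re}\langle D,U\rangle+s\|V\|^2}{\|U\|^2}\,\Gamma(U)$$

and $\dot\Gamma$ is the derivative of $\Gamma$ at $U$.

The function $\Phi$ is Lipschitz near $\Gamma(U)$. Its superdifferential $\partial\Phi$ there is nonempty, compact and convex. By monotonicity, its elements are positive semidefinite. Local maximality gives $\min_{W\in\partial\Phi}\operatorname{tr}(WE(D,s))\le0$ for all $(D,s)$. Since $E$ is linear, the minimax theorem provides a single $W\in\partial\Phi$ that works for all $(D,s)$. With $\nu=\operatorname{tr}(W\Gamma(U))/\|U\|^2$, this says

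$$\Pi_W(\theta_\ell)U_\ell=\nu U_\ell\ \text{ for all }\ell,\qquad\operatorname{tr}(W\Gamma(V))\le\nu\|V\|^2.$$

If $\nu>0$, Lemma A.2 shows that at most $d$ of the $U_\ell$ are nonzero. If $\nu=0$, then $\Pi_W\equiv0$ by (2). In that case, for every $\mu$,

$$\Phi(\Gamma(\mu))\le\Phi(\Gamma(U))+\operatorname{tr}\big(W(\Gamma(\mu)-\Gamma(U))\big)=\Phi(\Gamma(U)).\qquad∎$$

## Appendix B. Suboptimal Local Maxima

In this appendix we allow a general power budget $\gamma^2$. Multiplying $B$ by $\gamma$ restores the unit budget. Put $\tau=(1+\rho)/(1-\rho)$. We use two single-input building blocks.

A *shift register* of length $N$ has response $e(\theta)=(z^{-1},\dots,z^{-N})^\top$. By the Vandermonde determinant, the real-linear map

$$(y_\ell)_{\ell\in J}\mapsto\operatorname{Re}\sum_{\ell\in J}y_\ell\,e(\theta_\ell) \tag{3}$$

is injective when $|J|\le N/2$, with $y_{k/2}$ taken real. It is bijective when $J\subset\mathcal S$ and $|J|=N/2$.

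A *Jordan block* of size $n$ and eigenvalue $\rho$ is driven through its last coordinate. Its real scalar outputs are exactly the functions $Q(z)/(z-\rho)^n$ with $Q$ real and $\deg Q<n$.

**Lemma B.1.** *For $0<\vartheta<\pi$, the Jordan block has a real output $g$ with $|g|\le1$ on $[\vartheta,\pi]$ and $|g|\ge\cosh((n-1)\min\{1,\tau\vartheta/4\})$ on $[0,\vartheta/2]$.*

*Proof.* Write $(1-\rho z)/(z-\rho)=e^{j\phi}$. Direct computation gives

$$|\cos(\phi/2)|=\psi(\theta):=\big(1+\tau^2\tan^2(\theta/2)\big)^{-1/2}.$$

With $T_{n-1}$ the Chebyshev polynomial, take

$$g=\frac{|e^{j\vartheta}-\rho|}{z-\rho}\;e^{j(n-1)\phi/2}\;T_{n-1}\!\left(\frac{\cos(\phi/2)}{\psi(\vartheta)}\right).$$

The last two factors form a real polynomial of degree less than $n$ in $e^{j\phi}$, so $g$ is an output. Both $\psi$ and $|z-\rho|^{-1}$ decrease on $[0,\pi]$. This gives the first bound.

For the second, put $x=\tau\tan(\vartheta/4)\ge\tau\vartheta/4$. On $[0,\vartheta/2]$,

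$$\frac{\psi(\theta)^2}{\psi(\vartheta)^2}\ge\frac{1+4x^2}{1+x^2}\ge1+\tfrac32\min\{1,x\}^2\ge\cosh^2(\min\{1,x\}).$$

Now use $T_{n-1}(\cosh y)=\cosh((n-1)y)$. ∎

### B.1 Proof of Theorem 2.2

First take $p=2$, and write $U_\ell=(a_\ell,c_\ell)$. Input $a$ drives a shift register of length $6n$, and input $c$ drives a Jordan block of size $n$. Then $K=n(\tau+6)$, so $n\tau\le K\le7n\tau$. Let $\mathcal B=\{1,\dots,2n\}$, and let $\mathcal F$ be the remaining indices.

**The Jordan block.** Let $c^0$ equal $n^{-1/2}$ on $\{1,\dots,n\}$ and zero elsewhere. Its covariance is positive definite, so we can choose coordinates on the block in which $\Gamma_2(c^0)=I$. Let $r(\theta)$ be the response in these coordinates. Define

$$P=\min\{\|c\|^2:\ c\text{ supported on }\mathcal F,\ \Gamma_2(c)\succeq I\}.$$

This is a strictly feasible semidefinite program in the $|c_\ell|^2$. By duality there is $W_2\succeq0$ with $\operatorname{tr}W_2=P$ such that $\pi_2(\ell):=r(\theta_\ell)^*W_2r(\theta_\ell)\le1$ on $\mathcal F$. Every minimizer is supported on $\mathcal C=\{\ell\in\mathcal F:\pi_2(\ell)=1\}$. By Lemma A.2, $|\mathcal C|\le n$.

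Let $g=w^\top r$ be given by Lemma B.1 with $\vartheta=\theta_{2n}$. For a minimizer $c$,

$$P\ge w^\top\Gamma_2(c)w\ge w^\top\Gamma_2(c^0)w\ge\cosh^2\!\big((n-1)\min\{1,\pi\tau n/k\}\big)>\cosh^2\!\big(\tfrac d{32}\min\{1,K/k\}\big). \tag{4}$$

The last step uses $n-1\ge d/14$, $\tau n\ge K/7$ and $\pi/98>1/32$.

**The register.** Choose $n$ indices $\mathcal B'\subset(\mathcal F\cap\mathcal S)\setminus\mathcal C$, which is possible since $k\ge14n$. For a small $\alpha>0$, let $a^0$ equal $\alpha$ on $\mathcal B$, $\alpha^2$ on $\mathcal B'$, and zero elsewhere. Its covariance $\Sigma$ is positive definite by (3). We use the coordinates in which the register has response $\Sigma^{-1/2}e(\theta)$, so that $\Gamma_1(a^0)=I$.

Consider the cosine polynomial

$$1-\eta\prod_{i\in\mathcal B}(\cos\theta_i-\cos\theta)\prod_{i\in\mathcal B'}(\cos\theta_i-\cos\theta)^2.$$

Its degree is $4n<6n$. For small $\eta>0$ it therefore equals $e^*\widetilde We$ with $\widetilde W$ real, symmetric and close to $I/(6n)$, hence positive definite. Its value $\pi_1(\ell)$ at $\theta_\ell$ is $1$ on $\mathcal B\cup\mathcal B'$ and less than $1$ at all other indices. Put $W_1=\Sigma^{1/2}\widetilde W\Sigma^{1/2}\succ0$. Then $\operatorname{tr}W_1=\|a^0\|^2$.

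**The candidate maxima.** Set $M=0$ and $\gamma^2=P+\|a^0\|^2$. Let $\mathcal L$ be the compact set of inputs for which $|a_\ell|=a^0_\ell$ for all $\ell$ and $c$ attains $P$. On $\mathcal L$ the two inputs have disjoint supports. The covariance is then $\operatorname{diag}(I,\Gamma_2(c))$, and the objective equals $1$.

For comparison, play $c^0$ and drive the register on the indices $n+1,\dots,4n$. By (3), power $O(\alpha^2)$ on these indices gives $\Gamma_1\succeq I$. Scaling up to the budget yields

$$\mathrm{OPT}_k\ge P/(1+O(\alpha^2)). \tag{5}$$

**Local maximality.** We claim that, for small $\alpha$, any feasible $(a,c)$ sufficiently near $\mathcal L$ with $\Delta:=\Gamma(a,c)-I\succeq0$ lies in $\mathcal L$.

Let $W=\operatorname{diag}(W_1,W_2)$. Since $\operatorname{tr}W=\gamma^2\ge\|a\|^2+\|c\|^2$, identity (1) gives

$$\operatorname{tr}(W\Delta)+\sum_\ell(1-\pi_1(\ell))|a_\ell|^2+\sum_{\ell\in\mathcal F}(1-\pi_2(\ell))|c_\ell|^2+\sum_{\ell\in\mathcal B}|c_\ell|^2\ \le\ s^2:=\sum_{\ell\in\mathcal B}\pi_2(\ell)|c_\ell|^2. \tag{6}$$

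All terms on the left are nonnegative. Consider the weighted cross-covariance of the two subsystems,

$$Z=\Sigma^{1/2}\Delta_{12}W_2^{1/2}=\operatorname{Re}\sum_\ell e(\theta_\ell)\,a_\ell\big(W_2^{1/2}r(\theta_\ell)c_\ell\big)^*.$$

The matrix $W^{1/2}\Delta W^{1/2}$ is positive semidefinite with trace at most $s^2$. As $W_1$ is invertible, $\|Z\|_F\le C_\alpha s^2$ for some constant $C_\alpha$.

To bound $Z$ from below, note that near $\mathcal L$ we have $|a_\ell|\ge\alpha/2$ on $\mathcal B$ and $|a_\ell|\le2\alpha^2$ elsewhere. Split the sum in two.

- The set $\mathcal B\cup\mathcal C$ has at most $3n$ indices. By (3), applied to each column, their contribution has norm at least $\kappa\alpha s$.
- On $\mathcal F\setminus\mathcal C$, inequality (6) gives $|c_\ell|=O(s)$. The contribution of these indices has norm at most $\kappa'\alpha^2s$.

The constants $\kappa,\kappa'>0$ do not depend on $\alpha$. For $\alpha\le\kappa/(2\kappa')$ we obtain $\kappa\alpha s/2\le C_\alpha s^2$. Since $s$ vanishes on $\mathcal L$, this forces $s=0$ sufficiently near $\mathcal L$.

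Every term in (6) now vanishes. So $a$ is supported on $\mathcal B\cup\mathcal B'$, $c$ is supported on $\mathcal C$, and $\Delta_{11}=0$. By (3), the equality $\Gamma_1(a)=\Gamma_1(a^0)$ gives $|a_\ell|=a^0_\ell$. Then $\|c\|^2\le P$ and $\Gamma_2(c)\succeq I$, which proves the claim.

For $p>2$, append zero columns to $B$. Power spent on them appears on the left of (6) and must also vanish.

**Perturbation.** By the claim, $\mathcal L$ has a compact neighborhood in the feasible set on which the objective is at most $1$, and is strictly less than $1$ on the relative boundary. The objective depends continuously on $(A,B,M)$, uniformly over feasible inputs. On any nearby instance, its maximum over this neighborhood is therefore attained in the relative interior, with value close to $1$. This point is a local maximum. Since $\mathrm{OPT}_k$ and $K$ are also continuous, (4) and (5) with $\alpha$ small complete the proof. ∎

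### B.2 Proof of Proposition 2.3

Let $m=(p-1)n$ and $\mathcal B=\{1,\dots,m\}$, and let $\mathcal F$ be the remaining indices. For a large $\Lambda$, the first $p-1$ inputs, with coefficients $a_\ell$, drive one-step delays $y$ of gain $\Lambda$. The last input, with coefficients $c_\ell$, drives both a Jordan block of size $n$ and a register of length $4n+1$. The system is controllable, and $K\le6n\tau$.

Take $g$ from Lemma B.1 with $\vartheta=\theta_m$. Since $|\mathcal F|\ge n$, it does not vanish on all of $\mathcal F$, and we scale it up so that $\max_{\mathcal F}|g|=1$. By Lemma A.2, the set $\mathcal C\subset\mathcal F$ where $|g|=1$ has at most $n$ elements. Fix $\ell_*\in\mathcal C$. Define the register outputs

$$h_i=z^{\,i-4n-1}(z-1)\prod_{\ell\in\mathcal C}(z^2-2z\cos\theta_\ell+1),\qquad0\le i<2n.$$

They vanish at $\theta=0$ and on $\mathcal C$, but nowhere on $\mathcal B$.

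Use state coordinates $(y,g,\Lambda h,f)$, where $f$ completes a basis for the Jordan block and register. By subtracting multiples of $g$, make $f$ uncorrelated with $g$ under a sinusoid at $\theta_{\ell_*}$. Set $M=\operatorname{diag}(0,0,I,\Lambda^2I)$ and $\gamma^2=1+(p-1)/\Lambda^2$.

Let $U$ have $c_{\ell_*}=1$. Split $\mathcal B$ into $p-1$ groups of $n$ indices, and give the $i$th input amplitude $1/(\Lambda\sqrt n)$ on the $i$th group. All other coefficients are zero. This input has value $1$.

Consider a nearby feasible input with $\Delta=M+\Gamma-I\succeq0$, and put $s^2=\sum_{\mathcal B}|c_\ell|^2$. The budget gives

$$\Lambda^{-2}\operatorname{tr}\Delta_{yy}+\Delta_{gg}\le\sum_\ell\big(|g(\theta_\ell)|^2-1\big)|c_\ell|^2.$$

Hence $\Delta_{yy}=O(s^2)$, and $c_\ell=O(s)$ for $\ell\notin\mathcal C$. Since $h$ vanishes on $\mathcal C$, also $\Delta_{hh}=O(s^2)$. Positivity of $\Delta$ then gives $\Delta_{yh}=O(s^2)$.

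On the other hand, (3) applied to each group shows that $\|\Delta_{yh}\|\ge\kappa s$ near $U$, for some $\kappa>0$. Indeed, changing $a$ by $\delta a$ contributes only $O(\|\delta a\|s)$. So $s=0$ sufficiently near $U$. Then $\Delta_{yy}=0$ and the value is $1$. Thus $U$ is a local maximum.

Finally, put power $1-\eta$ on the last input at frequency zero, and power $\eta$ in isotropic white noise. The response at frequency zero does not depend on $\Lambda$, because $h$ vanishes there. The white noise and $M$ together dominate a multiple of $\eta\Lambda^2\operatorname{diag}(I,0,I,I)$. Letting $\Lambda\to\infty$ and then $\eta\to0$ gives $\mathrm{OPT}_\infty\ge|g(0)|^2-o(1)$. Lemma B.1 finishes the proof, since $n-1\ge d/12$ and $\tau m\ge pK/12$. ∎

## Appendix C. Proof of Theorem 2.4

We reduce from positive 2-in-4 satisfiability: given 4-tuples of indices in $\{1,\dots,n\}$, decide whether some $v\in\{\pm1\}^n$ sums to zero on every tuple. This problem is NP-complete by the dichotomy theorem of Schaefer (1978).

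**The instance.** Let $k=8n+1$, so that there are $4n$ frequencies. Assign frequencies $4i-3,\dots,4i$ to variable $i$. In $(\mathbb C^2)^{4n}\cong\mathbb R^{16n}$, let $L$ be the subspace of vectors whose four blocks for variable $i$ are

$$(s,\ v_i),\qquad(t,\ w_i),\qquad(s+t,\ v_i+w_i),\qquad(v_i+t,\ s+w_i). \tag{7}$$

Here $s,t\in\mathbb R$ and $v,w\in\mathbb R^n$, and $v$ sums to zero on every tuple. For a gain $\Lambda$ chosen below, define

$$H\xi=\big(\operatorname{Re}\xi_{1,1},\ \operatorname{Re}\xi_{2,1},\ \Lambda P_{L^\perp}\xi\big)\in\mathbb R^{2+16n},$$

where $P_{L^\perp}$ is the orthogonal projection. On $L$ we have $H\xi=(s,t,0)$. Being real-linear, $H$ has the form $H\xi=\operatorname{Re}\sum_\ell H_\ell\xi_\ell$ with complex matrices $H_\ell$.

By Fourier inversion, there is a real filter $y_{t+1}=\sum_{i=1}^kC_iu_{t-i}$ with response $H_\ell$ at each $\theta_\ell$ and response zero at frequency zero. Take the state to be $(u_{t-1},\dots,u_{t-k},y_t)$. Then $A$ is nilpotent and $K=d=4k$. Set $M=\operatorname{diag}((k+1)I_{2k},\,0_2,\,I_{16n})$.

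For an input $U$, let $\mathcal A$ be the real-linear map $\omega\mapsto H((\omega_\ell U_\ell)_\ell)$ on $\mathbb C^{4n}$. The $y$-block of $\Gamma(U)$ is $\Gamma_{yy}=\mathcal A\mathcal A^\top$.

**Satisfiable instances.** Given a solution $v$, put $U_\ell=(1,v_i)/\sqrt{8n}$ on the four frequencies of variable $i$. On these frequencies let $\omega=\sqrt{8n}\,(1,0,1,v_i)$ and $\omega'=\sqrt{8n}\,(0,1,1,1)$. The vectors $(\omega_\ell U_\ell)$ and $(\omega'_\ell U_\ell)$ lie in $L$, with parameters $(1,0,v,0)$ and $(0,1,0,v)$.

So $\mathcal A\omega=e_1$ and $\mathcal A\omega'=e_2$. Since $\|\omega\|^2+\|\omega'\|^2=48n^2$, we get $48n^2\,\Gamma_{yy}\succeq e_1e_1^\top+e_2e_2^\top$. The register block $\Gamma_{\mathrm{reg}}$ has trace $k$. The inequality $(\alpha+\beta)^2\ge\beta^2/2-\alpha^2$ gives $\Gamma\succeq\operatorname{diag}(-\Gamma_{\mathrm{reg}},\Gamma_{yy}/2)$. Hence $\mathrm{OPT}_k\ge1/(96n^2)$.

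**Unsatisfiable instances.** Suppose some feasible $U$ has value at least $\eta\in(0,1)$, and put $r=\eta^{-1/2}$. Then $\mathcal A\mathcal A^\top+\operatorname{diag}(0_2,I)\succeq\eta I$. So each of $e_1,e_2$ can be written as $\mathcal A\omega+(0,f)$ with $\|\omega\|,\|f\|\le r$.

Let $\xi$ and $\xi'$ be the two resulting vectors $(\omega_\ell U_\ell)_\ell$. They have norm at most $r$ and lie within $r/\Lambda$ of $L$. Also $\det(\xi_\ell,\xi'_\ell)=0$ for every $\ell$, since both blocks are multiples of $U_\ell$.

Let their projections onto $L$ have parameters $(s,t,v,w)$ and $(s',t',v',w')$. All parameters are at most $r$ in absolute value. Moreover $s,t'=1+O(r/\Lambda)$ and $t,s'=O(r/\Lambda)$. Put $\delta=r^2/\Lambda$ and assume $\delta\le1$. The determinants of the projected blocks are $O(\delta)$. The four blocks in (7) therefore give, in turn,

$$v'_i=O(\delta),\qquad w_i=O(\delta),\qquad w'_i=v_i+O(\delta),\qquad v_iw'_i=1+O(\delta).$$

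Thus $v_i^2=1+O(r^3/\Lambda)$. Take $\Lambda=\lceil Cr^3\rceil$ for a large universal constant $C$. Each $v_i$ is then within $1/8$ of $\pm1$. On every tuple, the sum of the signs is an integer within $1/2$ of zero, so the signs solve the instance. Consequently, unsatisfiable instances have $\mathrm{OPT}_k<\eta$.

**Encoding.** The covariance is a quadratic function of the $C_i$, whose entries are bounded by $\mathrm{poly}(n/\eta)$. Rounding them to $O(\log(n/\eta))$ bits changes $\mathrm{OPT}_k$ by at most $\eta$ and leaves $A$ nilpotent. It is therefore NP-hard to distinguish $\mathrm{OPT}_k\ge1/(96n^2)-\eta$ from $\mathrm{OPT}_k\le2\eta$. The two claims follow by taking $\eta=2^{-d^q}/(400n^2)$ and $\eta=d^{-q}/(400n^2)$. ∎
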